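# Calmness and $C^{1,1}$ Solutions of Parametric Constraint Systems with an Application to the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how smoothly a solution of a parametric constraint system can be chosen when no Slater-type condition holds. Consider a finite or semi-infinite linear system under structured right-hand side perturbations, with calmness moduli bounded by $\kappa$; such a bound always exists for finite systems. Suppose that the perturbation is a function on $\mathbb R^l$ with $M$-Lipschitz derivative, $M>0$, and that the system is consistent for every parameter. We prove that some solution has a $C\kappa M$-Lipschitz derivative, where $C$ depends only on $l$ and the number of variables. The same method gives a local $C^{1,1}$ implicit function theorem for nonlinear, possibly nonconvex systems with $C^{1,1}$ data, under an error bound that is uniform in the parameter. In general this regularity cannot be improved: for each fixed matrix, either there is a polynomial solution rule, or some consistent quadratic right-hand side in two parameters admits no twice differentiable solution. Finally, for linear programs with a strictly feasible dual, the central path yields a $C^{1,1}$ solution, with a constant depending on the matrix, even where the primal interior is empty.

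**Keywords** Calmness · Hoffman's lemma · Smooth selections · Implicit functions · Central path

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 54C65 · 26B10 · 90C51

## 1 Introduction and Overview

We consider systems in the variable $x\in\mathbb R^n$ of the form

$$\{a_t'x\le q_t+p_t'b(s),\ t\in T\},\tag{1}$$

where $T$ is an arbitrary index set, the prime denotes transposition, and $a_t\in\mathbb R^n$, $p_t\in\mathbb R^k$, $q_t\in\mathbb R$ are fixed. The perturbation $b(s)\in\mathbb R^k$ is a smooth function of a parameter $s\in\mathbb R^l$. The underlying feasible set mapping

$$\mathcal F(b):=\{x\in\mathbb R^n: a_t'x\le q_t+p_t'b,\ t\in T\}$$

is the structured model of Argáez, Cánovas and Parra [1], which covers equalities, block perturbations and unperturbed constraints. For those cases, with $T$ finite, [1] computes the calmness modulus from the nominal data. We write

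$$\kappa:=\sup\{\operatorname{clm}\mathcal F(b,x):(b,x)\in\operatorname{gph}\mathcal F\}.\tag{2}$$

By Hoffman's lemma [13], $\kappa$ is finite whenever $T$ is.

A *solution* of (1) is a map $x(\cdot)$ with $x(s)\in\mathcal F(b(s))$ for all $s$. If $\kappa<\infty$, then $\mathcal F$ is Lipschitz on its domain, and selections of Steiner type [2, Chapter 9] give Lipschitz solutions for consistent Lipschitz data. Our question is how much more can be said when the data are smoother. Vertices and least-norm points usually have kinks. For finite systems the Slater condition gives smooth solutions by a partition of unity, but structured systems often violate it, and their feasible sets may change dimension along a complicated set of parameters.

*Example 1* (A $2\times2$ table with given margins) The system in $\mathbb R$

$$\{x\ge0,\quad x\ge b_1+b_2-b_3,\quad x\le b_1,\quad x\le b_2\}$$

is consistent if and only if $0\le b_1,b_2\le b_3$. Take $b(s)=(s_1^2,\ \frac12(s_1+s_2)^2,\ s_1^2+s_2^2)$. The solution $x=b_1b_2/b_3$, with $x(0)=0$, has a Lipschitz derivative. No solution is twice differentiable at $0$. Its Taylor polynomial would be a nonnegative quadratic form below both $b_1$ and $b_2$, hence zero, and this violates the second constraint along $s_2=0$.

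*Example 2* (Decompositions in a cone) If $b(s)$ takes values in the cone generated by the columns of a matrix $A$, a solution of $\{Ax=b(s),\ x\ge0\}$ is a family of nonnegative coefficients for $b(s)$. Their regularity matters for monotone difference schemes for degenerate elliptic equations. For $C^2$ maps into a polytope with bounded derivatives, Krylov [16] obtained coefficients with Lipschitz square roots.

*Example 3* (Nonlinear systems) For a closed convex set $Q$, let $G(s):=\{x:g(s,x)\in Q\}$. The counterpart of $\kappa<\infty$ is the error bound

$$d(x,G(s))\le\kappa\,d(g(s,x),Q)\quad\text{for all }(s,x)\text{ near }(\bar s,\bar x),\tag{3}$$

called Robinson stability in [12]. It follows from Robinson's constraint qualification [18] but is strictly weaker, as Example 1 shows.

We prove that calmness, a first-order property, controls second derivatives of solutions. Write $[f]$ for the Lipschitz constant of $Df$. If $\kappa<\infty$, system (1) is consistent for all $s\in\mathbb R^l$, and $[b]\le M$ with $M>0$, then (1) has a solution with

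$$[x]\le C(n,l)\,\kappa\,M.\tag{4}$$

This is Theorem 2, a second-order form of Hoffman's lemma. The coefficients, the number of constraints and the perturbation structure enter only through $\kappa$. We make no attempt to optimize $C(n,l)$.

For $C^{1,1}$ data, Theorem 3 derives local $C^{1,1}$ solutions from (3) alone and characterizes the possible derivatives of those passing through $\bar x$. Theorem 4 identifies the matrices for which the obstruction of Example 1 occurs.

Recent work on calmness computes moduli for wider classes of systems; see [6–8]. The closest results to ours that we know come from real analysis. Ilmanen's lemma [4, 15] inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one. It gives (4) for $n=1$ and bounded feasible sets, but applied to each coordinate in $\mathbb R^n$ it only reaches the bounding box of the feasible set. The single-valued case of our selection theorem corresponds to the $C^{1,1}$ regularity of graphs of positive reach; see [9], and [17] for the structure of such sets. The finiteness principle of [10] reduces smooth selection from convex sets to interpolation problems on finite sets, whose uniform solvability must still be established.

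Our proof borrows from Fefferman and Phong [11] the idea of combining a Whitney decomposition at a square-root scale with an induction on dimension. Here the scale is the square root of the diameter of the feasible set, and each step removes one decision variable.

Section 2 collects the tools. Section 3 proves the selection theorem, applies it to constraint systems, and discusses optimality. Section 4 treats the central path.

## 2 Preliminaries and First Results

The spaces $\mathbb R^n$ and $\mathbb R^l$ carry the Euclidean norm, and $\mathbb B$ is the closed unit ball of either one. The norm of $\mathbb R^k$ is arbitrary. For a ball $B$, we denote by $\rho B$ the concentric ball dilated by the factor $\rho$. Given $s_0,s_1$ and $\lambda\in[0,1]$, we put $s_\lambda:=(1-\lambda)s_0+\lambda s_1$, and likewise for other letters. With $0/0:=0$, the *calmness modulus* is

$$\operatorname{clm}\mathcal F(\bar b,\bar x):=\limsup_{\substack{(b,x)\to(\bar b,\bar x)\\ x\in\mathcal F(b)}}\frac{d(x,\mathcal F(\bar b))}{\|b-\bar b\|}.$$

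The following passage from local to global bounds is known; see [8].

**Lemma 1** *Let $\bar b\in\operatorname{dom}\mathcal F$ and suppose that $\operatorname{clm}\mathcal F(\bar b,\bar x)\le\kappa$ for all $\bar x\in\mathcal F(\bar b)$. Then $d(x,\mathcal F(\bar b))\le\kappa\|b-\bar b\|$ whenever $x\in\mathcal F(b)$.*

*Proof* Let $\bar x$ be the projection of $x$ onto $\mathcal F(\bar b)$. The segment from $(\bar b,\bar x)$ to $(b,x)$ lies in the graph, and the quotient defining the modulus is constant on it, apart from its first point. □

We use three standard facts about maps on convex sets with nonempty interior.

- **(F1)** $\|f(s_\lambda)-(1-\lambda)f(s_0)-\lambda f(s_1)\|\le\frac12[f]\lambda(1-\lambda)\|s_1-s_0\|^2$.
- **(F2)** A continuous $\mathbb R^n$-valued map on an open convex set has $[f]\le M$ if and only if $\|f(s+h)+f(s-h)-2f(s)\|\le M\|h\|^2$ throughout. The bound $[f]\le M$ is preserved by pointwise limits.
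- **(F3)** On a ball of radius $R$, $\|Df\|\le 2R^{-1}\sup\|f\|+2R[f]$.

By (F3), if $\|D^j\chi\|\le KR^{-j}$ for $j=0,1,2$, then $[\chi f]$ is at most a multiple of $[f]+R^{-2}\sup\|f\|$, with a factor depending only on $K$.

### 2.1 Whitney Covers

We record the classical covering argument in the form needed below.

**Lemma 2** *Let $\sigma:\mathbb R^l\to\mathbb R_+$ be 1-Lipschitz, $0<\eta\le1/200$, $\delta:=\eta\sigma$ and $\Omega\subset\{\sigma>0\}$. There is a countable family of closed balls $B_\alpha$, with centers $s_\alpha\in\Omega$ and radii $\delta_\alpha:=\delta(s_\alpha)$, with the following properties, where $N$ and $K$ depend only on $l$.*

- *(i) The balls $\frac12B_\alpha$ cover $\Omega$, and $\delta_\alpha/2\le\delta\le2\delta_\alpha$ on $100B_\alpha$. If $8B_\alpha$ meets $8B_\beta$, then $\delta_\beta\le2\delta_\alpha$.*
- *(ii) The indices split into $N$ classes, in each of which the balls $8B_\alpha$ are pairwise disjoint.*
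- *(iii) There are smooth functions $\theta_\alpha\ge0$, supported in $8B_\alpha$, with $\sum_\alpha\theta_\alpha=1$ on $\Omega$, $\theta_\alpha\ge1/N$ on $4B_\alpha$, and $\|D^j\theta_\alpha\|\le K\delta_\alpha^{-j}$ for $j\le2$.*
- *(iv) If $f_\alpha:\mathbb R^l\to\mathbb R^n$ vanishes outside $8B_\alpha$ and $[f_\alpha]\le\Lambda$ for all $\alpha$, then $[\sum_\alpha f_\alpha]\le N\Lambda$.*

*Proof* Choose a maximal family for which the balls $\frac15B_\alpha$ are disjoint. Each $s\in\Omega$ then satisfies $\|s-s_\alpha\|\le(\delta(s)+\delta_\alpha)/5$ for some $\alpha$. Since $\delta$ is $\eta$-Lipschitz, (i) follows. A volume comparison bounds the number of balls $8B_\beta$ meeting a given $8B_\alpha$, and greedy coloring gives (ii).

Let $\varphi_\alpha$ be a rescaled copy of a fixed bump function with values in $[0,1]$, equal to 1 on $4B_\alpha$ and supported in the interior of $8B_\alpha$. Take a smooth $\psi\ge\frac12$ with $\psi(v)=v$ for $v\ge1$. Then $\theta_\alpha:=\varphi_\alpha/\psi(\sum_\beta\varphi_\beta)$ satisfies (iii). In (iv), finite partial sums have second derivatives bounded almost everywhere by $N\Lambda$, and (F2) applies to their limit. □

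## 3 Smooth Solutions of Calm Constraint Systems

In this section $K$ denotes constants that depend only on $n$ and $l$ and may change from line to line.

### 3.1 A General Selection Theorem

The property of $G:\mathbb B\rightrightarrows\mathbb R^n$ that we shall extract from calmness is

$$d(x_\lambda,G(s_\lambda))\le\lambda(1-\lambda)\big(\|s_1-s_0\|^2+\varepsilon\|x_1-x_0\|^2\big)\tag{5}$$

for $x_0\in G(s_0)$, $x_1\in G(s_1)$ and $\lambda\in[0,1]$. For $\varepsilon=0$ this is a form of Rolewicz's paraconvexity [19]. For $\varepsilon>0$ the values need not be convex.

**Theorem 1** *Fix $l\ge1$. For each $n\ge0$ there are $\varepsilon_n>0$ and $C_n$ with the following property. Let $G:\mathbb B\rightrightarrows\mathbb R^n$ have closed values and satisfy (5), with $\varepsilon=\varepsilon_n$, whenever $\|x_0\|,\|x_1\|\le1$. Let $r:\mathbb B\to[0,\frac13]$ be 1-Lipschitz with $d(0,G(s))\le r(s)^2$ on $\mathbb B$. Then there is $x:\frac12\mathbb B\to\mathbb R^n$ such that*

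$$x(s)\in G(s),\qquad\|x(s)\|\le4r(s)^2,\qquad[x]\le C_n.$$

We call $\Gamma:\mathbb B\rightrightarrows\mathbb R^n$ *$\varepsilon$-admissible* if its values are nonempty compact subsets of the unit ball and it satisfies (5). The first lemma reduces the theorem to such mappings.

**Lemma 3** *Let $G$ and $r$ be as in Theorem 1, with some $\varepsilon\le1/8$ in place of $\varepsilon_n$. There is a $46^2\varepsilon$-admissible mapping $\Gamma$ with $46\,\Gamma(s)\subset G(s)\cap4r(s)^2\mathbb B$ for all $s$.*

*Proof* Put $\rho(s):=4\inf_{u\in\mathbb B}\big(r(u)^2+\|s-u\|^2\big)$. Then $2r^2\le\rho\le4r^2$, and $\rho-4\|\cdot\|^2$ is concave. The mapping $G_1(s):=G(s)\cap\rho(s)\mathbb B$ has nonempty compact values.

Take $x_i\in G_1(s_i)$ for $i=0,1$. Let $E$ be the right-hand side of (5) and write $\rho=\rho(s_\lambda)$. Concavity gives $\|x_\lambda\|\le\rho+4E$. Choose $y,z\in G(s_\lambda)$ with $\|y-x_\lambda\|\le E$ and $\|z\|\le\rho/2$. Then $e:=\|y\|-\rho\le5E$.

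If $e\le0$, then $y\in G_1(s_\lambda)$. If $e\ge\rho/4$, then $\|y-z\|\le7e$. In the remaining case put $\nu:=4e/\rho$ and $y_1:=(1-\nu)y+\nu z$. Here $\|y\|\le1$ and $\|y-z\|\le2\rho$, so

$$\|y_1\|\le\rho-e,\qquad\|y_1-y\|\le8e,\qquad d(y_1,G(s_\lambda))\le4\nu\varepsilon\rho^2\le e.$$

Hence $G_1(s_\lambda)$ has a point within $9e$ of $y$. In all cases $d(x_\lambda,G_1(s_\lambda))\le46E$, and we take $\Gamma:=G_1/46$. □

**Lemma 4** *Let $\Gamma$ be $\varepsilon$-admissible with $\varepsilon\le1/16$, put $\omega(u):=\operatorname{diam}\Gamma(u)$, and let $s\in\frac34\mathbb B$.*

- *(i) If $y\in\Gamma(u)$ and $u\in\mathbb B$, then $d(y,\Gamma(s))\le28\|s-u\|$.*
- *(ii) $\omega(s)\le K\big(\omega(u)+\|s-u\|^2\big)$ for all $u\in\frac34\mathbb B$.*
- *(iii) If $(s,x)$ is a convex combination of points $(s_i,x_i)\in\operatorname{gph}\Gamma$ with $\|s_i-s\|\le h$, then $d(x,\Gamma(s))\le K\big(h^2+\varepsilon\,\omega(s)^2\big)$.*
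- *(iv) Let $\omega(s)>0$, $0<\gamma\le1$ and $\varepsilon\le\gamma/4$. Suppose that on each side of a hyperplane $Z$ the set $\Gamma(s)$ has a point at distance at least $\gamma\omega(s)$ from $Z$. Then*
$$d(x,\Gamma(s)\cap Z)\le(4/\gamma)\,d(x,\Gamma(s))\quad\text{for all }x\in Z.$$

*Proof* (i) Prolong the segment from $u$ to $s$ by a length $\frac14$, to a point $u_1\in\mathbb B$. Then $s=(1-\lambda)u+\lambda u_1$ with $\lambda\le4\|s-u\|$. For $y_1\in\Gamma(u_1)$, the point $(1-\lambda)y+\lambda y_1$ is within $2\lambda$ of $y$, and within $5\lambda$ of $\Gamma(s)$ by (5).

(ii) Put $u_1:=u-(s-u)/6\in\mathbb B$, so that $u=(s+6u_1)/7$, and fix $y\in\Gamma(u_1)$. For $a\in\Gamma(s)$, part (i) gives $\|a-y\|\le K\|s-u\|+\omega(s)$. Since $2\varepsilon\omega(s)\le\frac14$, inequality (5) yields

$$d\big((a+6y)/7,\Gamma(u)\big)\le\tfrac17\big(K\|s-u\|^2+\omega(s)/4\big).$$

Applying this to the two ends of a diameter gives $\omega(s)\le7\omega(u)+2K\|s-u\|^2+\omega(s)/2$.

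(iii) By (i), the $x_i$ form a set of diameter at most $\beta:=56h+\omega(s)$. By Carathéodory's theorem we may assume that there are at most $n+l+1$ points. Let $E_p\le2$ be the supremum of $d(y,\Gamma(u))$ over convex combinations $(u,y)$ of $p$ of them, so that $E_1=0$. Replace a combination of $p-1$ points by a nearest point of the corresponding value of $\Gamma$, and apply (5) with the last point. This gives

$$E_p\le E_{p-1}+\tfrac14\big(4h^2+\varepsilon(\beta+E_{p-1})^2\big)\le2E_{p-1}+h^2+\varepsilon\beta^2,$$

and the claim follows.

(iv) Let $y\in\Gamma(s)$ with $e:=d(y,Z)>0$. Join $y$ to the given point on the other side of $Z$. The segment meets $Z$ at a fraction $\lambda\le e/(\gamma\omega(s))$ of its length. The intersection point is within $e/\gamma$ of $y$, and within $\lambda\varepsilon\omega(s)^2\le e/2$ of $\Gamma(s)$. So there is $y_1\in\Gamma(s)$ with $d(y_1,Z)\le e/2$ and $\|y_1-y\|\le e/\gamma+e/2$. Iterating and using closedness, we obtain $d(y,\Gamma(s)\cap Z)\le3e/\gamma$. Now take for $y$ a point of $\Gamma(s)$ nearest to $x$. □

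*Proof of Theorem 1* We use induction on $n$, the case $n=0$ being trivial. By Lemma 3 it suffices to find $\varepsilon>0$ such that every $\varepsilon$-admissible $\Gamma$ has a selection $x$ on $\frac12\mathbb B$ with $[x]$ bounded in terms of $n$ and $l$.

The order in which constants are chosen matters. The constants $K$, $K_j$ and $\gamma$ depend only on $n$ and $l$. The number $\eta\le1/200$ is then taken small in terms of them. Constants denoted by $\Lambda$ may also depend on $\eta$. Finally, $\varepsilon\le\eta^2$ is taken small in terms of all of these.

**Step 1: the scale.** Define the 1-Lipschitz function

$$\sigma(s):=\inf_{u\in\frac34\mathbb B}\big(\sqrt{\omega(u)}+\|s-u\|\big).$$

By Lemma 4(ii),

$$\sigma^2\le\omega\le K\sigma^2\quad\text{on }\tfrac34\mathbb B.\tag{6}$$

Let $U$ be the interior of $\frac23\mathbb B$, and apply Lemma 2 to the open set $\Omega:=\{s\in U:\sigma(s)>0\}$. Call an index $\alpha$ *inner* if $B_\alpha$ meets $\frac12\mathbb B$. Since $\delta_\alpha\le\sqrt2\,\eta$, for small $\eta$ we have $100\,l\,B_\alpha\subset\frac34\mathbb B$ for all $\alpha$, and $4B_\alpha\subset\Omega$ for inner $\alpha$.

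As $\varepsilon\omega^2\le2\eta^2\omega\le K\delta^2$, the conclusion of Lemma 4(iii) becomes

$$d(x,\Gamma(s))\le K\big(h^2+\delta(s)^2\big).\tag{7}$$

**Step 2: an approximate selection with room on both sides.** For each $\alpha$, choose $a_\alpha^\pm\in\Gamma(s_\alpha)$ at distance $\omega(s_\alpha)$ from each other. Take a regular simplex circumscribed about $100B_\alpha$; it lies in $100\,l\,B_\alpha$. Let $Y_\alpha$ be an affine map whose value at each vertex $u$ belongs to $\Gamma(u)$. Put

$$L_\alpha(s):=\tfrac14(a_\alpha^++a_\alpha^-)+\tfrac12Y_\alpha(2s-s_\alpha),\qquad v_\alpha:=\tfrac14(a_\alpha^+-a_\alpha^-).$$

For $s\in50B_\alpha$, the pairs

$$(s,L_\alpha(s)\pm v_\alpha)=\tfrac12(s_\alpha,a_\alpha^\pm)+\tfrac12\big(2s-s_\alpha,Y_\alpha(2s-s_\alpha)\big)$$

are convex combinations of points of $\operatorname{gph}\Gamma$ with parameters within $K\delta(s)$ of $s$. So is their midpoint $(s,L_\alpha(s))$.

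Define $\xi:=\sum_\alpha\theta_\alpha L_\alpha$ on $\Omega$. For $s\in U\setminus\Omega$, let $\xi(s)$ be the only point of $\Gamma(s)$. Then $\|\xi\|\le1$, and (7) gives

$$d(\xi(s),\Gamma(s))\le K\delta(s)^2,\qquad d\big(\xi(s)\pm\theta_\alpha(s)v_\alpha,\Gamma(s)\big)\le K\delta(s)^2\tag{8}$$

for all $s\in U$ and all $\alpha$.

We claim that $[\xi]\le\Lambda$ on $U$. If $8B_\beta$ meets $8B_\alpha$, then $8B_\beta\subset50B_\alpha$. On $8B_\beta$ both $L_\alpha(s)$ and $L_\beta(s)$ are within $K\delta_\alpha^2$ of $\Gamma(s)$, whose diameter is at most $K\eta^{-2}\delta_\alpha^2$. The affine map $L_\beta-L_\alpha$ is therefore bounded there by $\Lambda\delta_\alpha^2$, and its derivative by $\Lambda\delta_\alpha$. Writing $\xi=L_\alpha+\sum_\beta\theta_\beta(L_\beta-L_\alpha)$ on $B_\alpha\cap\Omega$, we get $\|D^2\xi\|\le\Lambda$ on $\Omega$.

Now let $s\pm h\in U$. If $\|h\|<\sigma(s)$, the segment joining these points lies in $\Omega$, so the second difference of $\xi$ is at most $\Lambda\|h\|^2$. Otherwise $\sigma\le2\|h\|$ on that segment. By (8), the values $\xi(s\pm h)$ are within $K\|h\|^2$ of points of $\Gamma(s\pm h)$. By (7), the midpoint of those points is within $K\|h\|^2$ of $\Gamma(s)$. The same holds for $\xi(s)$, and $\omega(s)\le K\|h\|^2$. The second difference is thus at most $K\|h\|^2$.

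Lemma 4(i) and (8) show that $\xi$ is continuous at the points of $U\setminus\Omega$. The claim follows from (F2).

**Step 3: the scheme of corrections.** For $0\le j\le N$, let

$$r_j(s):=\sup_\alpha\,\max\{\delta_\alpha-\|s-s_\alpha\|,0\},$$

where the supremum omits the inner indices of classes $1,\dots,j$, and an empty supremum is zero. Each $r_j$ is 1-Lipschitz and satisfies $r_j\le2\delta$. Moreover $r_0\ge\delta/4$ on $U$, and $r_N=0$ on $\frac12\mathbb B$.

We construct maps $\xi_j$ on $U$ such that

$$d(\xi_j(s),\Gamma(s))\le K_jr_j(s)^2,\qquad\|\xi_j(s)-\xi(s)\|\le K_j\delta(s)^2,\qquad[\xi_j]\le\Lambda.\tag{9}$$

Then $\xi_N$ is the required selection. By (8), the map $\xi_0:=\xi$ satisfies (9) for some $K_0$.

By (6) and Lemma 2, there is $\gamma\in(0,1]$, depending only on $n$ and $l$, such that

$$\theta_\alpha(s)\|v_\alpha\|\ge\frac{\omega(s_\alpha)}{4N}\ge2\gamma\,\omega(s)\quad\text{for }s\in4B_\alpha.\tag{10}$$

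Put $K_j:=(1+64/\gamma)^jK_0$. These numbers do not depend on $\eta$, so we may require $(K+K_N)\eta^2\le\gamma$, with $K$ taken from (8).

**Step 4: one correction.** Suppose that $\xi_{j-1}$ satisfies (9). By (F3) it is $\Lambda$-Lipschitz. Let $\alpha$ be an inner index of class $j$. For $s\in4B_\alpha$, consider the hyperplane $Z(s):=\xi_{j-1}(s)+v_\alpha^\perp$ and the closed set

$$H(s):=\{w\in v_\alpha^\perp:\ \xi_{j-1}(s)+w\in\Gamma(s)\}.$$

By (8), (9) and $\delta^2\le\eta^2\omega$, the points $\xi_{j-1}(s)\pm\theta_\alpha(s)v_\alpha$ are within $\gamma\omega(s)$ of $\Gamma(s)$. In view of (10), Lemma 4(iv) applies to $Z(s)$ and gives

$$d(w,H(s))\le(4/\gamma)\,d\big(\xi_{j-1}(s)+w,\Gamma(s)\big)\quad\text{for all }w\in v_\alpha^\perp.\tag{11}$$

In particular, $d(0,H(s))\le K^*r_{j-1}(s)^2$ with $K^*:=4K_{j-1}/\gamma$.

Let $w_i\in H(s_i)$ and $x_i:=\xi_{j-1}(s_i)+w_i$ for $i=0,1$. By (F1), the point $\xi_{j-1}(s_\lambda)+w_\lambda$ is within $\Lambda\lambda(1-\lambda)\|s_1-s_0\|^2$ of $x_\lambda$. Also $\|x_1-x_0\|^2\le\Lambda\|s_1-s_0\|^2+2\|w_1-w_0\|^2$. Thus (5) and (11) yield

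$$d(w_\lambda,H(s_\lambda))\le\lambda(1-\lambda)\Big(\Lambda\|s_1-s_0\|^2+\frac{8\varepsilon}{\gamma}\|w_1-w_0\|^2\Big).$$

Take $\Lambda^*:=\max\{16\Lambda,144K^*\}$ and, for $u\in\mathbb B$, put

$$\widetilde H(u):=\frac{H(s_\alpha+4\delta_\alpha u)}{\Lambda^*\delta_\alpha^2},\qquad\widetilde r(u):=\sqrt{\frac{K^*}{\Lambda^*}}\ \frac{r_{j-1}(s_\alpha+4\delta_\alpha u)}{\delta_\alpha}.$$

These satisfy the hypotheses of the theorem in $v_\alpha^\perp\cong\mathbb R^{n-1}$, provided that $8\varepsilon\Lambda^*/\gamma\le\varepsilon_{n-1}$. By induction, $H$ has a selection $w_\alpha$ on $2B_\alpha$ with

$$\|w_\alpha\|\le4K^*r_{j-1}^2,\qquad[w_\alpha]\le\Lambda^*C_{n-1}.$$

The first of these bounds does not involve $\Lambda^*$, which is why $K_j$ can be independent of $\eta$.

Let $\chi_\alpha$ be a rescaled bump function with values in $[0,1]$, equal to 1 on $B_\alpha$ and supported in the interior of $2B_\alpha$. Define

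$$\xi_j:=\xi_{j-1}+\sum\chi_\alpha w_\alpha,$$

the sum being over the inner indices of class $j$. The summands have disjoint supports. By (F3) and Lemma 2(iv), $[\xi_j]\le\Lambda$. Moreover,

$$\|\xi_j-\xi_{j-1}\|\le4K^*r_{j-1}^2\le16K^*\delta^2.$$

On the balls $B_\alpha$ just treated we have $\xi_j(s)\in\Gamma(s)$, and outside them $r_j=r_{j-1}$. Since $K_j=K_{j-1}+16K^*$, this proves (9). Only finitely many smallness conditions have been imposed on $\varepsilon$, none of them depending on $\Gamma$ or $\alpha$. □

### 3.2 Structured Linear Systems and Nonlinear Systems

The next theorem contains (4). Like Hoffman's lemma, it also places the exact solution near a given approximate one.

**Theorem 2** *Assume that the constant $\kappa$ in (2) is finite. Let $b:\mathbb R^l\to\operatorname{dom}\mathcal F$ satisfy $[b]\le M$, with $M>0$. Then (1) has a solution $x:\mathbb R^l\to\mathbb R^n$ with $[x]\le C\kappa M$, where $C$ depends only on $n$ and $l$.*

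*Moreover, suppose that $x^0:\mathbb R^l\to\mathbb R^n$ satisfies $[x^0]\le\kappa M$ and*

$$d\big(b(s),\mathcal F^{-1}(x^0(s))\big)\le Mr(s)^2\quad\text{for all }s,$$

*with $r\ge0$ a 1-Lipschitz function. Then $x$ can also be chosen with $\|x(s)-x^0(s)\|\le4\kappa Mr(s)^2$ for all $s$.*

*Proof* A constant $x^0\in\mathcal F(b(0))$ meets these requirements with $r(s)=\|s\|+\|Db(0)\|/M$. It therefore suffices to prove the second statement. If $\kappa=0$, then $x^0$ is a solution by Lemma 1. Otherwise put

$$G(s):=(\kappa M)^{-1}\big(\mathcal F(b(s))-x^0(s)\big).$$

Its values are closed and convex, and $d(0,G(s))\le r(s)^2$ by Lemma 1.

If $x_i\in\mathcal F(b(s_i))$ for $i=0,1$, then $x_\lambda\in\mathcal F((1-\lambda)b(s_0)+\lambda b(s_1))$. Lemma 1 and (F1) give

$$d\big(x_\lambda,\mathcal F(b(s_\lambda))\big)\le\tfrac12\kappa M\lambda(1-\lambda)\|s_1-s_0\|^2.$$

Applying (F1) to $x^0$ as well, we see that $G$ satisfies (5) on $\mathbb R^l$ with $\varepsilon=0$.

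Use Lemma 2 with $\sigma=r$, $\eta=1/200$ and $\Omega=\{r>0\}$. On $18B_\alpha$ we have $r\le400\delta_\alpha$. Theorem 1 thus applies to

$$u\mapsto\frac{G(s_\alpha+18\delta_\alpha u)}{(1200\delta_\alpha)^2},\qquad u\mapsto\frac{r(s_\alpha+18\delta_\alpha u)}{1200\delta_\alpha}.$$

It provides a selection $w_\alpha$ of $G$ on $9B_\alpha$ with $\|w_\alpha\|\le4r^2$ and $[w_\alpha]\le K$.

Let $w:=\sum_\alpha\theta_\alpha w_\alpha$. On $\Omega$, convexity gives $w(s)\in G(s)$. Outside $\Omega$ we have $w(s)=0\in G(s)$. Finally $\|w\|\le4r^2$, and $[w]\le K$ by (F3) and Lemma 2(iv). Take $x:=x^0+\kappa Mw$. □

*Remark 1* For finite systems of the types treated in [1, Corollaries 1 and 2], the formulas given there express $\kappa$ through the coefficients. The equation $x=\kappa b(s)$ shows that the linear dependence on $\kappa M$ is exact. The system $x\ge|s|$ has affine data but no affine solution, so $M>0$ is needed.

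We now turn to Example 3.

**Theorem 3** *Let $Q$ be a closed convex subset of a normed space $Y$. Let $g:\mathbb R^l\times\mathbb R^n\to Y$ be continuous, and of class $C^{1,1}$ near a point $(\bar s,\bar x)$ with $g(\bar s,\bar x)\in Q$. Assume that (3) holds for some $\kappa<\infty$.*

- *(i) For every neighborhood $V$ of $\bar x$ there is a $C^{1,1}$ map $x(\cdot)$, defined near $\bar s$ and with values in $V$, such that $g(s,x(s))\in Q$.*
- *(ii) Given $L\in\mathbb R^{n\times l}$, there is such a map with $x(\bar s)=\bar x$ and $Dx(\bar s)=L$ if and only if*
$$d\big(g(\bar s,\bar x)+Dg(\bar s,\bar x)(h,Lh),\,Q\big)=O(\|h\|^2)\quad\text{as }h\to0.\tag{12}$$

*Proof* Assume $(\bar s,\bar x)=(0,0)$. By (F1), the convexity of $Q$ and (3), there is $a>0$ such that

$$d(x_\lambda,G(s_\lambda))\le a\lambda(1-\lambda)\big(\|s_1-s_0\|^2+\|x_1-x_0\|^2\big)\tag{13}$$

for all points $(s_i,x_i)\in\operatorname{gph}G$ near the origin. Enlarging $a$, we also get $d(0,G(s))\le a\|s\|$ for small $s$ from (3).

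For small $\tau>0$, Theorem 1 applies to $u\mapsto G(\tau u)/(9a\tau)$ with $r\equiv\frac13$, because the two coefficients in (13) become $\tau/9$ and $9a^2\tau$. We obtain a $C^{1,1}$ solution on $\frac\tau2\mathbb B$ with norm at most $4a\tau$. This proves (i).

In (ii), necessity follows from Taylor's formula. For sufficiency, replace $g(s,x)$ by $g(s,x+Ls)$. This preserves the hypotheses, so we may assume $L=0$. Then (12) and (3) give $d(0,G(s))\le a\|s\|^2$ for small $s$, after enlarging $a$. For small $\tau$, apply Theorem 1 to $u\mapsto G(\tau u)/(9a\tau^2)$ with $r(u)=\|u\|/3$. The resulting solution satisfies $\|x(s)\|\le4a\|s\|^2$, so $x(0)=0$ and $Dx(0)=0$. □

*Remark 2* For finitely many equalities and inequalities, (12) says that $D_sg_t+D_xg_t\,L=0$ at $(\bar s,\bar x)$ for every equality and every active inequality. Under (3), every $L$ obtained by formal implicit differentiation is therefore the derivative of a $C^{1,1}$ solution, with no assumption on the rank of the gradients.

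**Corollary 1** *Let the finite system $A(s)x\le b(s)$ have locally $C^{1,1}$ data and be consistent on an open set $O\subset\mathbb R^l$. Suppose that its calmness moduli under right-hand side perturbations, taken at all feasible points, are bounded locally uniformly in $s$. Then it has a locally $C^{1,1}$ solution on $O$.*

*Proof* Lemma 1 gives (3). The feasible sets are convex, so the local solutions from Theorem 3(i) can be combined by a smooth partition of unity. □

Uniformity in $s$ cannot be dropped. The equation $(s_1^2+s_2^2)x=s_1^2$ is consistent and calm for each fixed $s$, yet has no continuous solution near $0$.

### 3.3 Optimality of the Regularity

Recall that a convex cone is *proper* if it is closed, pointed and has nonempty interior, and *simplicial* if it is generated by linearly independent vectors. We regard $\{0\}$ as simplicial. We use the main theorem of [3] in the following form; the case needed here is also in [14].

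*If $W_1,W_2$ are proper nonsimplicial cones in finite-dimensional spaces, then some linear map sending $W_1$ into $W_2$ is not a finite sum of maps $\lambda\mapsto f(\lambda)z$, with $f$ a linear functional nonnegative on $W_1$ and $z\in W_2$.*

**Theorem 4** *Let $A\in\mathbb R^{m\times n}$ and $W:=\{\lambda\in\mathbb R^m_+:A'\lambda=0\}$.*

- *(i) If $W$ is simplicial, there is a polynomial map $S:\mathbb R^m\to\mathbb R^n$ such that $AS(b)\le b$ whenever $Ax\le b$ is consistent.*
- *(ii) Otherwise, there is a homogeneous quadratic map $b:\mathbb R^2\to\mathbb R^m$ such that $Ax\le b(s)$ is consistent for all $s$, but no solution is twice differentiable at $0$. There is also an everywhere consistent $C^\infty$ right-hand side on $\mathbb R$ with no $C^{2,\beta}$ solution near $0$, for any $\beta\in(0,1]$.*

*Proof* Let $I$ be the union of the supports of the vectors in $W$, and let $A_I$ consist of the corresponding rows. Regard $W$ as a subset of $\mathbb R^I$. It contains a strictly positive vector $\lambda^0$, so it spans $E:=\ker A_I'$. By Farkas' lemma, $Ax\le b$ is consistent if and only if $\lambda'b_I\ge0$ for all $\lambda\in W$.

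(i) The generators $\lambda^1,\dots,\lambda^p$ of $W$ form a basis of $E$. Choose $b^j\in\mathbb R^I$ with $(\lambda^i)'b^j$ equal to 1 for $i=j$ and 0 otherwise, and choose $x^j$ with $A_Ix^j\le b^j$. The vector $b_I-\sum_j((\lambda^j)'b_I)b^j$ is orthogonal to $E$, so it equals $A_IS_0b$ for a linear map $S_0$. Then

$$S_1b:=S_0b+\sum_j\big((\lambda^j)'b_I\big)x^j$$

satisfies the rows in $I$ whenever the system is consistent. By the theorem of the alternative, there is $v$ with $A_Iv=0$ and $a_t'v\le-1$ for $t\notin I$. Take $S(b):=S_1b+R(1+b'b)v$ with $R$ large.

(ii) The cone $W=E\cap\mathbb R^I_+$ is proper in $E$, and its dual is generated by the coordinate functionals. Apply the quoted theorem to $W$ and the cone of positive semidefinite $2\times2$ matrices. We obtain a linear map $\Phi$ on $E$, positive semidefinite on $W$, which has no representation

$$\Phi(\lambda)=\sum_{t\in I}\lambda_tZ_t\quad(\lambda\in E),\qquad Z_t\succeq0.\tag{14}$$

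Extend $\Phi$ linearly to $\mathbb R^m$ and put $b_t(s):=s'\Phi(e_t)s$, where $e_t$ is the $t$-th unit vector. The system is consistent for all $s$.

The slack $z:=b-Ax\ge0$ of any solution satisfies $\lambda'z_I(s)=s'\Phi(\lambda)s$ for $\lambda\in E$. Taking $\lambda=\lambda^0$ shows that $z_I(s)=O(\|s\|^2)$. If $x$ were twice differentiable at $0$, we would have $z_t(s)=s'Z_ts+o(\|s\|^2)$ with $Z_t\succeq0$ for $t\in I$. This gives (14), a contradiction.

For one parameter we use a rescaling device familiar from sums of squares [5]. Let $\chi\ge0$ be smooth, supported in $(\frac34,\frac54)$ and equal to 1 near 1. The right-hand side

$$\widetilde b(\tau):=\sum_{j\ge1}2^{-j^2}\chi(2^j\tau)\,b\big(\tau-2^{-j},\,2^{-j^3}\big)$$

is $C^\infty$ and everywhere consistent. Suppose that $z$ is the slack of a $C^{2,\beta}$ solution, and put

$$\zeta^j(v):=2^{j^2+2j^3}\,z_I\big(2^{-j}+2^{-j^3}v\big).$$

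On any bounded interval and for large $j$, we have $\zeta^j\ge0$ and $\lambda'\zeta^j(v)=\lambda'b_I(v,1)$ for $\lambda\in E$. So the $\zeta^j$ are locally uniformly bounded. The Hölder constants of their second derivatives are $O(2^{j^2-\beta j^3})$, which tends to zero. A subsequence therefore converges to a vector of nonnegative polynomials of degree at most 2. Homogenizing them gives (14) again. □

## 4 Application to the Central Path

The solution in Theorem 2 is built from the whole function $b(\cdot)$. For linear programs, path-following methods approximate a point that depends only on the current right-hand side. We show that this point also varies in a $C^{1,1}$ way, although with a constant that we do not bound in terms of $\kappa$.

Consider

$$\min\ c'x\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{15}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $A'y<c$ for some $y$. Let $\mathcal C:=A\mathbb R^n_+$. For $\mu>0$ and $b\in\operatorname{int}\mathcal C$, the central point $x(\mu,b)>0$ is determined by

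$$Ax=b,\qquad A'y+z=c,\qquad x_iz_i=\mu\quad(i=1,\dots,n).$$

It is smooth in $b$, with derivative $R:=X^2A'(AX^2A')^{-1}$, where $X:=\operatorname{diag}(x)$. By the theorem of Dikin, Stewart and Todd (see [20, 21]), the matrices $R$ are bounded uniformly over all positive diagonal $X$. Hence $x(\mu,\cdot)$ has a unique continuous extension to $\mathcal C$, denoted in the same way. By continuity, it is feasible for (15) and its cost exceeds the optimal value by at most $n\mu$.

In this section $K$ denotes constants depending only on $A$, and all norms are Euclidean.

**Theorem 5** *Under these assumptions, let $b:\mathbb R^l\to\mathcal C$ satisfy $[b]\le M$ and $\|Db\|\le L$. Then, for every $\mu>0$,*

$$[x(\mu,b(\cdot))]\le K\Big(M+\frac{\|c\|L^2}{\mu}\Big).$$

*If $c=0$, the bound $KM$ holds with no assumption on $\|Db\|$.*

*Proof* By (F2) we may restrict to a line and assume $l=1$. We may also assume that $b$ takes values in $\operatorname{int}\mathcal C$, by adding $\tau A(1,\dots,1)'$ and letting $\tau\downarrow0$. Write $x=x(\mu,b(s))$, denote derivatives by dots, and put $\widetilde M:=M+\|c\|L^2/\mu$, with $\widetilde M:=M$ if $c=0$.

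Let $\mathcal Y$ be the finite set of unit vectors orthogonal to $m-1$ linearly independent columns of $A$. We first prove that

$$|y'\dot b|\le K\sqrt{\widetilde M\rho}\quad\text{for }y\in\mathcal Y,\qquad\text{where }\rho:=\max\{x_j:(A'y)_j\ne0\}.\tag{16}$$

The polyhedron of dual slacks has vertices of norm at most $K_0\|c\|$, with $K_0$ depending only on $A$. Its recession cone is $\mathcal W:=\mathbb R^n_+\cap\operatorname{range}A'$. Thus $z=z^0+w$, with $z^0\ge0$, $\|z^0\|\le K_0\|c\|$ and $w\in\mathcal W$.

If $2K_0\|c\|\rho>\mu$, then $L^2\le2K_0\widetilde M\rho$ and (16) holds. Otherwise, each $j$ with $(A'y)_j\ne0$ satisfies $z_j\ge2K_0\|c\|$, whence $w_j\ge\mu/(2x_j)$. Since $w'x\le n\mu$, we get $w'x\le2n\rho\,w_j$. Decompose $w$ along a fixed finite set of generators of $\mathcal W$. One of them, say $w^j$, satisfies $w^j_j>0$ and $(w^j)'x\le2n\rho\,w^j_j$. Define $\widehat y$ by

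$$A'\widehat y=\sum_{j:(A'y)_j\ne0}|(A'y)_j|\,\frac{w^j}{w^j_j}.$$

Then $\|\widehat y\|\le K$ and $A'(\widehat y\pm y)\ge0$. The functions $\varphi_\pm:=(\widehat y\pm y)'b(\cdot)$ are therefore nonnegative on $\mathbb R$. They satisfy $[\varphi_\pm]\le KM$, and $\varphi_\pm\le K\rho$ at the current point. Taylor's formula gives Glaeser's inequality $\dot\varphi^2\le2[\varphi]\varphi$ for nonnegative functions on $\mathbb R$. Applying it to $\varphi_\pm$ and subtracting proves (16).

The zonotope $\{Av:|v_j|\le\sqrt{x_j}\text{ for all }j\}$ has its facet normals in $\mathcal Y$. Its support function at $y\in\mathcal Y$ is $\sum_j\sqrt{x_j}\,|(A'y)_j|\ge\sqrt\rho/K$. By (16), there is $v$ with

$$Av=\dot b,\qquad|v_j|\le K\sqrt{\widetilde Mx_j}\quad\text{for all }j.$$

Now $\dot x=RAv$. The entries of $RA$ are bounded by $K$, and $X^{-1}RAX$ is an orthogonal projector. Hence

$$|(RA)_{ij}|\le\min\{K,x_i/x_j\}\le K\sqrt{x_i/x_j},$$

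which gives

$$\dot x_i^2\le K\widetilde Mx_i\quad\text{for all }i.\tag{17}$$

Finally, $X^{-2}\dot x=-\dot z/\mu$ lies in the range of $A'$. Put $u_i:=\dot x_i^2/x_i$. Differentiating shows that $X^{-2}(\ddot x-2u)$ lies in that range for almost every $s$. Therefore $\ddot x-2u=RA(\ddot x-2u)$, that is,

$$\ddot x=R\ddot b+2(I_n-RA)u.$$

By (17), $\|\ddot x\|\le K\widetilde M$ almost everywhere. Since $\dot x$ is locally Lipschitz, the result follows. □

*Remark 3* For $c=0$ and barycentric coordinates in a polytope, (17) is the square-root estimate of Krylov [16], who also used the logarithmic barrier. Theorem 5 allows a cost vector and bounds the second derivatives.

The last example shows that neither the order in $\mu$ nor the regularity class can be improved.

*Example 4* Take $A=(1\ \ {-1})$, $c=(1,1)'$ and $b(s)=s$. The optimal value is $|s|$. The cost $\varphi$ of any feasible rule with error at most $2\mu$ satisfies

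$$\varphi(4\mu)+\varphi(-4\mu)-2\varphi(0)\ge4\mu,$$

so $[\varphi]\ge1/(4\mu)$. No rule as accurate as the central path has a better order in $\mu$.

Next take $c=0$ and the constraints

$$x_1+x_2=b_1,\qquad x_1+x_3=b_2,\qquad x_1+x_2+x_3+x_4=b_3,\qquad x\ge0,$$

with $b(s)$ as in Example 1. The central point is $C^{1,1}$ on $\mathbb R^2$ by Theorem 5. Its first coordinate solves the system of Example 1, so it is not twice differentiable at the origin.
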